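# The Conjugate Gradient Rate of the Single-Vector LOBPCG Eigensolver: A Local Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

The locally optimal preconditioned conjugate gradient method (LOPCG, the single-vector form of LOBPCG) minimizes a Rayleigh quotient over the span of two consecutive iterates and the preconditioned gradient. Knyazev predicted that it converges at the square-root rate of linear conjugate gradients. We study this prediction in exact arithmetic, for a simple smallest eigenvalue and a fixed positive definite preconditioner. We prove the predicted rate for every sufficiently accurate initial vector, at all iterations and without restarts. We also show that the usual hypothesis, an initial Rayleigh quotient below the second eigenvalue, does not suffice: for certain pencils of order four, an open set of such vectors leads to a rate of steepest descent order. For the unpreconditioned standard problem, the usual hypothesis does give a square-root rate, with an explicit constant that depends on the initial Rayleigh quotient. The local analysis extends to the unrestarted Riemannian Fletcher–Reeves method with exact line search near a nondegenerate minimizer.

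**Keywords:** Riemannian optimization; Rayleigh quotient; LOBPCG; conjugate gradient method; convergence rate

**MSC:** 65F15; 65K10; 90C30

## 1. Introduction

A basic problem of matrix optimization is

$$\min_{x\neq0}\ f(x)=\frac{x^\top Ax}{x^\top Bx},\tag{1}$$

where $A$ is symmetric and $B$ is symmetric positive definite. Its optimal value is the smallest of the eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_n$ of the pencil $(A,B)$. Restricted to a sphere, it is a standard benchmark for Riemannian algorithms [1].

Yuan and Yan [2] combine Riemannian trust regions with a line search that reuses a direction already computed. On problem (1), their limited-memory variants take more iterations than their full-memory variants but much less time. Their analysis concerns only the lower limit of the gradient norm. This raises the question of whether a method that keeps a few vectors and never restarts can retain the square-root rate of conjugate gradients (CG).

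We study this question for the method that makes the best immediate use of one stored direction:

$$x_{k+1}\in\arg\min\bigl\{f(x):\ 0\ne x\in\operatorname{span}\{x_{k-1},\,x_k,\,T(A-f(x_k)B)x_k\}\bigr\}.\tag{2}$$

Here $T$ is a symmetric positive definite preconditioner. Iteration (2) is LOPCG, the single-vector form of the widely used LOBPCG method [3]. On the sphere it is also a two-dimensional trust-region method with the best possible radius (Remark 1).

For positive definite $A$, Knyazev [3] predicted from numerical evidence that $f(x_k)-\lambda_1$ decays with the average factor

$$\Bigl(\frac{1-\sqrt\xi}{1+\sqrt\xi}\Bigr)^2,\qquad \xi=\frac{\lambda_{\min}(TA)}{\lambda_{\max}(TA)}\Bigl(1-\frac{\lambda_1}{\lambda_2}\Bigr).\tag{3}$$

The standard theory assumes $f(x_0)<\lambda_2$ and gives a factor $1-O(\xi)$, inherited from gradient methods [4]. Ovtchinnikov [5] and Shen and Liang [6] obtain better local factors, but for iteration (2) these remain of steepest descent order.

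Square-root rates have been proved locally for other eigensolvers, built on Nesterov's method and requiring spectral parameters [7,8]. Both of these papers point out that comparable theory for LOBPCG is missing. To our knowledge, (3) has been neither proved nor disproved.

Our contributions are the following.

1. For positive definite $A$, we prove (3) for all sufficiently accurate initial vectors. Uniformly over all such problems, a relative error $(f(x_0)-\lambda_1)/\lambda_1\le c\eta^8\xi$ gives (3) with $\xi$ replaced by $(1-\eta)^2\xi$. Here $0<\eta\le1/2$ and $c$ is an absolute constant (Theorem 1 and Corollary 1).
2. For $B=T=I$ and every $x_0$ with $f(x_0)<\lambda_2$, we prove an explicit bound with decay rate $\frac14\sqrt{(\lambda_2-f(x_0))/(\lambda_n-\lambda_1)}$ (Theorem 2).
3. We show that (3) fails in general under the hypothesis $f(x_0)<\lambda_2$. For any fixed $\gamma\in(0,1]$ and arbitrarily small $\xi$, a relative initial error below $\gamma$ can lead to a factor of at least $1-600\xi/\gamma$ at every step after the first (Theorem 3).
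4. We extend the local bound to the Riemannian Fletcher–Reeves method with exact line search near a nondegenerate minimizer (Theorem 4).

Several earlier ideas enter the proofs. Paige [9] and Greenbaum [10] interpret perturbed Lanczos and CG recurrences through a tridiagonal matrix with a slightly enlarged spectral interval. We control such a matrix, uniformly in the condition number and the number of steps, by a conserved quantity. That quantity is related to the Hestenes–Stiefel identities [11] and to the integrals of the discrete Neumann system [12]. Crowder and Wolfe [13] and Powell [14] showed that a wrong initial direction can make CG converge only linearly on a quadratic. Our counterexample shows that LOPCG, started in the standard way, can produce such a direction by itself.

## 2. Preliminaries

All matrices are real, arithmetic is exact, and $\lambda_1$ is simple. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_H^2=x^\top Hx$, and $\theta_k=f(x_k)$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

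**Definition 1.** *Let $\mu$ and $L$ be the smallest positive and the largest eigenvalue of $T(A-\lambda_1B)$. Set*

$$\kappa=L/\mu,\qquad \nu=\lambda_{\max}(TB),\qquad q(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Thus $q(\kappa)^2$ is the classical factor of preconditioned CG for $(A-\lambda_1B)x=0$, a method that must be given $\lambda_1$. The factor (3) equals $q(1/\xi)^2$.

**Proposition 1.** *If $A$ is positive definite, then $\kappa<1/\xi$ and $\mu/\nu\ge\lambda_1\xi$.*

**Proof.** After a change of variables, $T=I$. Since $\lambda_1B\succ0$, we have $L<\lambda_{\max}(A)$. On the hyperplane $B$-orthogonal to the first eigenvector, $x^\top(A-\lambda_1B)x\ge(1-\lambda_1/\lambda_2)x^\top Ax$. The Courant–Fischer theorem gives $\mu\ge(1-\lambda_1/\lambda_2)\lambda_{\min}(A)$. Finally, $\lambda_1B\preceq A$ gives $\nu\le\lambda_{\max}(A)/\lambda_1$. □

We use the classical Chebyshev bound. For $0<z_-<z_+$ and $k\ge0$, there is a polynomial $C_k$ of degree at most $k$ with

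$$C_k(0)=1,\qquad |C_k|\le2\,q(z_+/z_-)^k\ \text{ on }[z_-,z_+].\tag{4}$$

In the proofs, we replace $x$ by $T^{1/2}x$ and put

$$K=\mu^{-1}T^{1/2}(A-\lambda_1B)T^{1/2},\qquad M=\nu^{-1}T^{1/2}BT^{1/2}.$$

Then $0\prec M\preceq I$. The kernel of $K$ is spanned by a unit vector $v$, and the other eigenvalues of $K$ lie in $[1,\kappa]$. Define

$$\delta_k=\frac{x_k^\top Kx_k}{x_k^\top Mx_k}=\frac\nu\mu(\theta_k-\lambda_1),\qquad \sigma_k=\delta_k-\delta_{k+1},\qquad r_k=(K-\delta_kM)x_k.\tag{5}$$

## 3. The Locally Optimal Conjugate Gradient Method

In these variables, iteration (2) takes the following form.

> **Algorithm 1** Locally optimal conjugate gradient method (LOPCG) [3]
>
> Given $x_0\ne0$, set $x_{-1}=x_0$. For $k=0,1,\dots$:
>
> 1. Compute $r_k$ from (5), and stop if $r_k=0$.
> 2. Set $\mathcal S_k=\operatorname{span}\{x_{k-1},x_k,r_k\}$.
> 3. Let $x_{k+1}$ minimize $x^\top Kx/x^\top Mx$ over $\mathcal S_k\setminus\{0\}$.

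If the algorithm stops, we continue $\theta_k$ as a constant sequence. We always have $r_k\perp x_k$. Optimality gives $r_{k+1}\perp\mathcal S_k$, and $\sigma_k>0$ whenever $r_k\neq0$.

Call step $k$ *regular* if $r_k\ne0$ and $(x_k^\top x_{k+1})(x_k^\top Mx_{k+1})>0$. At a regular step we scale $x_{k+1}$ so that $x_{k+1}-x_k\perp x_k$. We then define

$$t_k=\sigma_k\,x_k^\top Mx_{k+1}>0,\qquad p_k=\frac{x_{k+1}-x_k}{t_k},\qquad \bar p_k=p_k-\frac{t_k\|p_k\|^2}{\|x_k\|^2}\,x_k.\tag{6}$$

**Lemma 1.** *At a regular step, $p_k=u_k-r_k/\|r_k\|^2$, where $u_k\in\operatorname{span}\{x_{k-1},x_k\}$ is orthogonal to $x_k$ and $r_k$. In particular, $u_0=0$. Moreover, $\bar p_k\perp r_{k+1}$ and*

$$r_{k+1}=r_k+\sigma_kMx_k+t_k(K-\delta_{k+1}M)p_k.\tag{7}$$

*If step $k+1$ is also regular, then $u_{k+1}=\tau_k\bar p_k$, where*

$$\tau_k=\frac{x_k^\top Mx_{k+2}}{x_{k+1}^\top Mx_{k+2}}+\sigma_k\,x_k^\top Mp_{k+1}.\tag{8}$$

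**Proof.** From $x_k^\top r_{k+1}=0$ we get $r_k^\top x_{k+1}=-t_k$, so $r_k^\top p_k=-1$. The decomposition of $p_k$ follows because $r_k\perp x_{k-1},x_k$ and $p_k\perp x_k$. We have $\bar p_k\in\mathcal S_k$, and (7) follows from (5).

The vectors of $\operatorname{span}\{x_k,x_{k+1}\}$ orthogonal to $x_{k+1}$ are the multiples of $\bar p_k$. Hence $u_{k+1}=\tau_k\bar p_k$ for some $\tau_k$. Since $r_k^\top\bar p_k=-1$ and $r_k\perp r_{k+1}$, we have $r_k^\top p_{k+1}=-\tau_k$. Therefore

$$0=x_k^\top r_{k+2}=-t_k-t_{k+1}\tau_k+(\sigma_k+\sigma_{k+1})\,x_k^\top Mx_{k+2}.$$

Substituting (6) gives (8). □

**Remark 1.** Let $M=I$ and $\|x_k\|=1$, and let step $k$ be regular. By (7), the step $s=t_kp_k$ satisfies $(K-\delta_kI+\sigma_kI)s+r_k\perp\mathcal S_k\cap x_k^\perp$. The shifted matrix is positive semidefinite on this subspace. These are the optimality conditions of the Riemannian trust-region subproblem on that subspace, with the exact Hessian and radius $\|s\|$. With the normalization retraction, no other radius and no line search in that subspace gives a lower function value.

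### The Analysis of Convergence

We first study a general perturbed CG recurrence. Let $H$ be symmetric with spectrum in $[1,\kappa]$.

**Assumption 1.** *For $0\le k<N$, we have $r_k\ne0$, $t_k>0$ and*

$$p_k=u_k-r_k/\|r_k\|^2,\qquad u_0=0,\qquad u_{k+1}=\tau_k\bar p_k,\qquad \bar p_k\perp r_{k+1}.$$

*With $\phi_k=\|r_k\|_{H^{-1}}^2$ and $\pi_k=\|p_k\|+\phi_k^{-1/2}$, there are numbers $\varepsilon_k\ge0$ such that*

$$\|r_{k+1}-r_k-t_kHp_k\|\le\varepsilon_kt_k\pi_k,\tag{9}$$

$$\phi_{k+1}^{1/2}\,\|\bar p_k-p_k\|_H\le\varepsilon_kt_k\pi_k^2,\tag{10}$$

$$|\tau_k-1|\,\min\{1,\|r_{k+1}\|\,\|\bar p_k\|\}\le\varepsilon_kt_k\pi_k^2.\tag{11}$$

When all $\varepsilon_k$ vanish, this is linear CG with each search direction divided by $\|r_k\|^2$.

Fix $0<\eta\le1/2$, and let $z$ be either of

$$z_-=1-\eta,\qquad z_+=\kappa/(1-\eta).$$

The matrix $G=(H-zI)^{-1}$ is positive definite for $z_-$ and negative definite for $z_+$. In both cases,

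$$HG=I+zG,\qquad \|G\|\le\|HG\|\le1/\eta,\qquad \|zG\|\le1/\eta.\tag{12}$$

For a pair of vectors $(r,p)$, define

$$U=r^\top Gr,\quad Q=z\,p^\top HGp,\quad X=z\,r^\top Gp-\tfrac12,\quad Y=\sqrt{UQ},\quad D=X^2-Y^2.$$

Note that $Y$ is a norm of $r$ times a norm of $p$. The next lemma shows that exact CG conserves $D$.

**Lemma 2.** *Let $\omega=\sqrt{1-\eta}$.*

1. *Both $|X+\frac12|$ and $Y$ are at most $\eta^{-1}\min\{\|r\|\|p\|,\ \|r\|_{H^{-1}}\|p\|_H\}$.*
2. *We have $|X|\le\omega Y+\max\{\frac12,\ |\frac12+r^\top p|\}$.*
3. *If $r\neq0$, $r^\top u=0$ and $p=u-r/\|r\|^2$, then*
$$X(r,p)=X(r,u)-zU/\|r\|^2,\qquad D(r,p)=D(r,u).$$
4. *Let $r^\top p=-1$, $r^*=r+tHp$ and $h=p^\top r^*$. With stars denoting values at $(r^*,p)$,*
$$X^*=X+tQ,\qquad U^*=U+2tX+t^2Q+th,$$
$$D^*=D-h(X^*-X),\qquad r^\top Gr^*=U+tX-t/2.$$

**Proof.** Part 1 follows from (12).

Part 2 follows from the Cauchy–Schwarz inequality. For $z_-$ it gives $|X+\frac12|=z|r^\top Gp|\le\sqrt z\,Y$. For $z_+$ it gives $|X+\frac12+r^\top p|=|r^\top HGp|\le\sqrt{\kappa/z}\,Y$.

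In part 3, the formula for $X$ is immediate. With $m=\|r\|^{-2}$, the identity $HG=I+zG$ gives
$$Q(p)=Q(u)-2mzX(r,u)+m^2z^2U.$$
Hence $D$ is unchanged.

In part 4, the same identity gives $r^\top HGp=X-\frac12$ and $p^\top H^2Gp=p^\top Hp+Q$. Also $t\,p^\top Hp=1+h$. The four formulas follow by expansion. □

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Suppose that Assumption 1 holds with*

$$\max_{k<N}\varepsilon_k\le c_0\eta^4,\qquad \sum_{k<N}\varepsilon_kt_k/\phi_k\le c_0\eta^4.\tag{13}$$

*Then, for all $k<N$, we have $\phi_k\|p_k\|^2\le2/\eta^2$ and*

$$\sum_{i=k}^{N-1}t_i\le4\,q\Bigl(\frac{\kappa}{(1-\eta)^2}\Bigr)^{2k}\ \sum_{i=0}^{N-1}t_i.\tag{14}$$

**Proof.** *Step I: $D$ is almost conserved.* Put $D_k=D(r_k,u_k)$, so that $D_0=1/4$. We show by induction that $D_k\ge1/8$ for both values of $z$.

Assume this up to some $k<N$, and drop the index $k$. Unstarred quantities refer to $(r_k,p_k)$. By Lemma 2(3), $D\ge1/8$, so $Y<|X|$. Since $r^\top p=-1$ and $1-\omega\ge\eta/2$, Lemma 2(2) gives

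$$Y<|X|\le1/\eta.$$

For $z=z_-$ we have $U\ge\phi$ and $Q\ge\|p\|^2/2$. Hence $\phi\|p\|^2\le2/\eta^2$ and $\pi\le2/(\eta\sqrt\phi)$. Thus

$$\Gamma:=\varepsilon t\pi^2\le\frac{4\varepsilon t}{\eta^2\phi}\le4c_0\eta^2\min\{1,t/\phi\}.\tag{15}$$

Put $r^*=r+tHp$ and $E=r_{k+1}-r^*$. By (9) and (10),

$$h=p^\top r^*=-p^\top E+r_{k+1}^\top(p-\bar p)\quad\text{satisfies}\quad|h|\le2\Gamma.$$

For small $c_0$ we have $|hX|\le D$. Lemma 2(4) then gives $Y^{*2}\le X^{*2}+2\Gamma|X^*|$, so $Y^*\le|X^*|+\Gamma$. By Lemma 2(2), $(1-\omega)|X^*|\le\frac12+3\Gamma\le1$. Therefore

$$|X^*|\le2/\eta,\qquad Y^*\le3/\eta.$$

Now pass through the pairs

$$(r^*,p),\qquad(r_{k+1},p),\qquad(r_{k+1},\bar p),\qquad(r_{k+1},\tau\bar p).$$

By Lemma 2(1), (9) and (10), each of the first two changes moves $X$ and $Y$ by at most $\Gamma/\eta$. At the third pair, $|X+\frac12|$ and $Y$ are therefore at most $4\eta^{-1}\min\{1,\|r_{k+1}\|\|\bar p\|\}$. By (11), the last change moves $X$ and $Y$ by at most $4\Gamma/\eta$. Writing $X'_{j}=X(r_j,u_j)$, we obtain

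$$|X'_{k+1}-X^*|\le6\Gamma/\eta,\qquad |D_{k+1}-D_k|=O(\Gamma/\eta^2)=O(\eta^{-4}\varepsilon_kt_k/\phi_k).\tag{16}$$

By (13), the total change of $D$ is $O(c_0)$. This closes the induction when $c_0$ is small.

*Step II: two inequalities at each step.* Define

$$a_k=U_k+t_kX(r_k,p_k),\qquad a'_k=U_{k+1}-t_kX'_{k+1},$$

where $U_j=r_j^\top Gr_j$. We claim that

$$a_k>0,\qquad a_ka'_k>U_kU_{k+1}.\tag{17}$$

Again drop the index. From $1=(r^\top p)^2\le\phi\,p^\top Hp=\phi(1+h)/t$ we get $t\le2\phi$. Hence $|U|\le\phi/\eta$ and $|a|\le3\phi/\eta$. Lemma 2(4) and (15) give

$$a^2-UU^*=t^2D-thU=t^2\bigl(D+O(c_0)\bigr)>0.$$

On the other hand, $UU^*\ge(r^\top Gr^*)^2=(a-t/2)^2$. Thus $a>0$.

For the second inequality, direct expansion gives

$$aa'-UU_{k+1}=t\,(XU_{k+1}-aX'_{k+1}),\qquad XU^*-aX^*=t(D+hX).$$

We have $\|r^*\|_{H^{-1}}^2=\phi-t(1-h)\le\phi$ and $\|E\|\le2c_0\eta^3t/\sqrt\phi\le\sqrt\phi$. By (12),
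$$|U_{k+1}-U^*|\le3\|E\|\sqrt\phi/\eta.$$
Together with (15) and (16), this shows that each of

$$X(U_{k+1}-U^*),\qquad a(X'_{k+1}-X^*),\qquad thX$$

is $O(c_0t)$. So $aa'-UU_{k+1}=t^2(D+O(c_0))>0$, which proves (17).

*Step III: a tridiagonal pencil.* For $y=(y_0,\dots,y_{N-1})$ and $y_N=0$, define a symmetric tridiagonal matrix $S$ and a diagonal matrix $R$ by

$$y^\top Sy=\sum_{k<N}\frac{(y_k-y_{k+1})^2}{t_k},\qquad y^\top Ry=\sum_{k<N}\frac{y_k^2}{\|r_k\|^2}.$$

Both are positive definite. Lemma 2(3) gives $z/\|r_k\|^2=(X_k'-X(r_k,p_k))/U_k$, and $X_0'=-\frac12$. Hence

$$y^\top(S-zR)y=\frac{y_0^2}{2U_0}+\sum_{k=0}^{N-2}\frac1{t_k}\Bigl[\frac{a_k}{U_k}y_k^2-2y_ky_{k+1}+\frac{a_k'}{U_{k+1}}y_{k+1}^2\Bigr]+\frac{a_{N-1}\,y_{N-1}^2}{t_{N-1}U_{N-1}}.$$

By (17), every term is nonnegative for $z_-$ and nonpositive for $z_+$. The spectrum of $R^{-1}S$ therefore lies in $[z_-,z_+]$.

Let $\hat y_k=\sum_{i=k}^{N-1}t_i$. Then $S\hat y=(1,0,\dots,0)^\top$ and $\|\hat y\|_S^2=\hat y_0$. For $j\ge1$, the vector $(R^{-1}S)^j\hat y$ is supported on the indices below $j$. So $y=C_k(R^{-1}S)\hat y$ agrees with $\hat y$ from index $k$ on, which gives $\|y\|_S^2\ge\hat y_k$.

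Since $R^{-1}S$ is self-adjoint for the $S$-inner product, (4) gives $\|y\|_S^2\le4q(z_+/z_-)^{2k}\hat y_0$. This proves (14). □

We now show that Algorithm 1 is such a recurrence, with constants independent of $\kappa$. If $r_{k+1}=0$, we set $\tau_k=1$.

**Lemma 4.** *There is an absolute constant $c_1>0$ with the following property. If $0<\delta_k\le c_1$, then step $k$ is regular, and (9)–(11) hold with $H=K+vv^\top$ and $\varepsilon_k=O(\sqrt{\delta_k})$. Moreover,*

$$\frac{t_k}{\phi_k}=\bigl(1+O(\sqrt{\delta_k})\bigr)\frac{\sigma_k}{\delta_k},\qquad t_k\|p_k\|_H^2\le2,\qquad \sigma_k\ge\frac{\delta_k}{5\kappa}.\tag{18}$$

**Proof.** Put $\delta=\delta_k$. For $j\ge k$, write $x_j=\alpha_jv+w_j$ with $w_j\perp v$. Then

$$\|w_j\|_M\le\|w_j\|\le\sqrt{\delta_j}\,\|x_j\|_M\le\sqrt{\delta_j}\,\|x_j\|.$$

Consequently, for $i,j\ge k$,

$$x_i^\top x_j=(1+O(\delta))\alpha_i\alpha_j,\qquad x_i^\top Mx_j=(1+O(\sqrt\delta))\alpha_i\alpha_j\|v\|_M^2.\tag{19}$$

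All the assertions are invariant under a common scaling of the iterates. So let $\|x_k\|=1$, and put $\beta=\|x_k\|_M\le1$. We have $\|Kx_k\|_{H^{-1}}=\sqrt\delta\,\beta$ and $\|Mx_k\|\le\beta$. Hence

$$\phi_k=(1+O(\sqrt\delta))\,\delta\beta^2,\qquad 1/\beta=O(\sqrt\delta\,\pi_k).\tag{20}$$

In particular $r_k\ne0$, and the step is regular by (19). The scaling of $x_{k+1}$ gives $\alpha_{k+1}=(1+O(\delta))\alpha_k$. Thus $t_k=(1+O(\sqrt\delta))\sigma_k\beta^2$, which proves the first relation in (18).

By (7),

$$E:=r_{k+1}-r_k-t_kHp_k=\sigma_kMx_k-t_k\delta_{k+1}Mp_k-t_k(v^\top p_k)v.$$

Since $p_k\perp x_k$, we have $|v^\top p_k|\le\sqrt\delta\,\|p_k\|$. So $\|E\|=O(t_k/\beta+\sqrt\delta\,t_k\|p_k\|)$, and (20) gives (9).

From $r_{k+1}\perp p_k$ we obtain

$$t_k\|p_k\|_H^2=1-E^\top p_k\le1+O(\sqrt\delta)\bigl(t_k\|p_k\|_H^2+1\bigr).$$

This proves the second relation in (18). It follows that

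$$t_k\|p_k\|\le\sqrt{2t_k}=O(\sqrt\delta\,\beta),\qquad \|\bar p_k\|\le2\|p_k\|.\tag{21}$$

Inequality (10) follows from (6), because $\|x_k\|_H\le\sqrt2$ and $\phi_{k+1}=O(\delta)$.

For (11), we may assume $r_{k+1}\ne0$. Step $k+1$ is then regular, and (8) reads

$$\tau_k-1=-\frac{t_k\,p_k^\top Mx_{k+2}}{x_{k+1}^\top Mx_{k+2}}+\sigma_k\,x_k^\top Mp_{k+1}.$$

By (19),

$$|\tau_k-1|=O(t_k/\beta)\bigl(\|p_k\|+|\tau_k|\,\|\bar p_k\|+\|r_{k+1}\|^{-1}\bigr).$$

Use $|\tau_k|\le1+|\tau_k-1|$. By (21), the resulting multiple of $|\tau_k-1|$ can be absorbed on the left. Therefore

$$|\tau_k-1|\min\{1,\|r_{k+1}\|\|\bar p_k\|\}=O(t_k\|p_k\|/\beta)=O(\sqrt\delta\,t_k\pi_k^2).$$

Finally, the vector $x=x_k-r_k/\kappa\in\mathcal S_k$ satisfies

$$x^\top(K-\delta M)x\le-\|r_k\|^2/\kappa\le-\phi_k/\kappa,\qquad \|x\|_M\le\beta+\sqrt{\phi_k}\le2\beta.$$

So $\sigma_k\ge\phi_k/(4\kappa\beta^2)\ge\delta/(5\kappa)$. □

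**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for $0<\eta\le1/2$. If*

$$\theta_0-\lambda_1\le c\,\eta^8\mu/\nu,$$

*then Algorithm 1 satisfies, for every $k\ge0$,*

$$\theta_k-\lambda_1\le5\,q\Bigl(\frac\kappa{(1-\eta)^2}\Bigr)^{2k}(\theta_0-\lambda_1).\tag{22}$$

**Proof.** The hypothesis says that $\delta_0\le c\eta^8$. By Lemmas 1 and 4, Assumption 1 holds for every $N$ up to termination, with $\varepsilon_k=O(\sqrt{\delta_k})$. By (18),

$$\sum_k\varepsilon_kt_k/\phi_k=O\Bigl(\sum_k\frac{\delta_k-\delta_{k+1}}{\sqrt{\delta_k}}\Bigr)=O(\sqrt{\delta_0}).$$

So (13) holds when $c$ is small.

Next, $\|x_k\|^2\le\|x_{k+1}\|^2\le\|x_k\|^2+2t_k=(1+O(\sigma_k))\|x_k\|^2$. Hence $\|x_k\|=(1+O(\delta_0))\|x_0\|$ for all $k$. By (19),

$$t_k=(1+O(\sqrt{\delta_0}))\,\sigma_k\|x_0\|_M^2.$$

For small $c$, inequality (14) becomes $\delta_k-\delta_N\le5\,q(\kappa/(1-\eta)^2)^{2k}\delta_0$. By Lemma 4, either $\delta_N=0$ at termination or $\delta_N\to0$. This proves (22). □

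**Corollary 1.** *Let $A$ be positive definite. If $(\theta_0-\lambda_1)/\lambda_1\le c\eta^8\xi$, then (22) holds with $\kappa$ replaced by $1/\xi$. Moreover, for fixed $A,B,T$ and all $x_0$ with $\theta_0$ sufficiently close to $\lambda_1$,*

$$\theta_k-\lambda_1\le5\Bigl(\frac{1-\sqrt\xi}{1+\sqrt\xi}\Bigr)^{2k}(\theta_0-\lambda_1)\qquad\text{for all }k\ge0.$$

**Proof.** Apply Proposition 1. For the second assertion, the strict inequality $\kappa<1/\xi$ allows us to choose $\eta$ with $\kappa/(1-\eta)^2\le1/\xi$. □

## 4. Matrix Optimization Problems

### 4.1. The Rayleigh Quotient on the Sphere

When $B=T=I$, the nonlinear terms have a favorable sign. This gives a square-root rate on the whole region $f(x_0)<\lambda_2$.

**Theorem 2.** *Let $B=T=I$ and $\theta_0<\lambda_2$. Then Algorithm 1 satisfies, for every $N\ge0$,*

$$\theta_N-\lambda_1\le2\Bigl(\frac{\lambda_2-\lambda_1}{\lambda_2-\theta_0}\Bigr)^2\exp\Bigl(-\frac N4\sqrt{\frac{\lambda_2-\theta_0}{\lambda_n-\lambda_1}}\Bigr)(\theta_0-\lambda_1).$$

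**Proof.** Here $M=I$ and $\delta_0<1$. We may assume $N\ge1$ and $\delta_N>0$. Put $g_k=\sqrt{1-\delta_k}$.

*Step I: scalar recurrences.* The quadratic form of $K-\delta_kI$ vanishes at $x_k$ and is negative at $x_{k+1}$. Its cross term is $-\sigma_kx_k^\top x_{k+1}$. By the Courant–Fischer theorem, it cannot be nonpositive on a plane. So $x_k^\top x_{k+1}\ne0$, and every step is regular.

With our scaling, this form is nonpositive on the segment from $x_k$ to $x_{k+1}$. The segment therefore misses $v^\perp$. Choosing the sign of $v$, we have

$$g_k\le c_k:=v^\top x_k/\|x_k\|\le1\qquad\text{for all }k.$$

Define

$$P_k=\|x_k\|\|p_k\|,\quad W_k=\delta_kP_k^2,\quad w_k=\|x_k\|\,v^\top p_k,\quad y_k=\delta_k\|x_k\|^2/\|r_k\|^2.$$

Since $p_k\perp x_k$, we have $|w_k|\le\sqrt{1-c_k^2}\,P_k\le\sqrt{W_k}$.

By (6), $t_k=\sigma_k\|x_k\|^2$ and

$$\ell_k:=\frac{\|x_{k+1}\|}{\|x_k\|}=\frac{\|\bar p_k\|}{\|p_k\|}=\sqrt{1+\sigma_k^2P_k^2}.$$

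Since $x_k^\top p_{k+1}=-\tau_k\sigma_kP_k^2$, formula (8) gives $\tau_k=\chi_k/\ell_k^2$, where

$$\chi_k=\bigl(1+\sigma_k(\sigma_k+\sigma_{k+1})P_k^2\bigr)^{-1}\le\ell_k^{-2}.$$

Lemma 1 and $v^\top r_k=-\delta_kv^\top x_k$ now yield $W_0=y_0$, $w_0=c_0y_0$ and

$$W_{k+1}=\chi_k^2(W_k-\sigma_kP_k^2)+y_{k+1},\qquad w_{k+1}=\frac{\chi_k}{\ell_k}(w_k-c_k\sigma_kP_k^2)+c_{k+1}y_{k+1}.\tag{23}$$

The compression of $K-\delta_kI$ to $\operatorname{span}\{x_k,p_k\}$ has determinant $-P_k^{-2}$ and smallest eigenvalue $-\sigma_k$. Its other eigenvalue is at least $g_k^2$, so $\sigma_kP_k^2\le g_k^{-2}$.

The compression to $\operatorname{span}\{x_k,r_k\}$ has determinant $-\delta_k/y_k$ and eigenvalues in $[-\sigma_k,\kappa]$. These two facts give

$$\chi_k^{-1}\le g_{k+2}^2/g_k^2,\qquad 1/y_k\le\kappa\,\sigma_k/\delta_k.\tag{24}$$

*Step II: $W_k$ is bounded.* Let $J_k=W_k-w_k/g_k$, so that $J_0\le0$. Use (23), together with $\chi_k^2\le\chi_k/\ell_k\le1$ and $g_j\le c_j\le1$. This gives

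$$J_{k+1}\le\max\{J_k,0\}+|w_k|\Bigl(\frac1{g_k}-\frac1{g_{k+1}}\Bigr)+\sigma_kP_k^2\Bigl(\frac1{g_{k+1}}-1\Bigr).$$

We have $\sigma_k\le2g_{k+1}(g_{k+1}-g_k)$ and $1-g_{k+1}\le\delta_k/(1+g_{k+1})$. So the last term is at most $m_kW_k$, where

$$m_k=\frac{2(g_{k+1}-g_k)}{1+g_{k+1}},\qquad \sum_km_k\le2\ln2.$$

Let $\overline W=\max_{k<N}W_k$. Summing, and using $W_k=J_k+w_k/g_k$, we obtain

$$W_k\le\overline W^{1/2}/g_0+\sum_{j<k}m_jW_j\qquad(k<N).$$

The discrete Gronwall inequality gives $\overline W\le4\overline W^{1/2}/g_0$, that is, $\overline W\le16/g_0^2$.

*Step III: the rate.* Let $\Lambda=\ln(\delta_0/\delta_N)$. By (23) and the inequality $1-s\le\ln(1/s)$,

$$y_{k+1}\le W_{k+1}-W_k+\overline W\ln\frac{\delta_k}{\chi_k^2\delta_{k+1}}.$$

With (24), it follows that

$$\sum_{k<N}y_k\le\overline W\bigl(1+\Lambda+8\ln g_0^{-1}\bigr),\qquad \sum_{k<N}\frac1{y_k}\le\kappa\Lambda.$$

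By the Cauchy–Schwarz inequality, the product of these sums is at least $N^2$. Therefore

$$N\le\frac{4\sqrt\kappa}{g_0}\Bigl(\Lambda+\frac12+4\ln g_0^{-1}\Bigr).$$

Thus $\delta_N\le\sqrt e\,g_0^{-4}\exp\bigl(-Ng_0/(4\sqrt\kappa)\bigr)\delta_0$. Substituting $g_0^2=(\lambda_2-\theta_0)/(\lambda_2-\lambda_1)$ completes the proof. □

The Rayleigh quotient test in [2] has eigenvalues $1,\dots,n$. From any start with $\theta_0\le3/2$, Theorem 2 gives error at most $\epsilon\le1/2$ after $O(\sqrt n\log(1/\epsilon))$ iterations.

### 4.2. A Pencil with Slow Convergence

Theorem 2 does not extend to general $B$ and $T$.

**Theorem 3.** *Let $0<\gamma\le1$ and $\kappa\ge100/\gamma$. There are positive definite $A,B\in\mathbb R^{4\times4}$ such that, with $T=I$,*

$$\lambda_1=1,\qquad \lambda_2=2,\qquad \frac1{10\kappa}<\xi<\frac1{4\kappa},$$

*and the following holds. For a nonempty open set of initial vectors with $\theta_0<1+\gamma$, Algorithm 1 satisfies*

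$$\theta_{k+1}-\lambda_1\ge\Bigl(1-\frac{60}{\gamma\kappa}\Bigr)(\theta_k-\lambda_1)>0\qquad\text{for all }k\ge1.\tag{25}$$

**Proof.** In this proof, constants may depend on $\kappa$ and $\gamma$.

*Step I: the pencil.* Let $K=\operatorname{diag}(0,1,1,\kappa)$, $v=e_1$ and $\alpha=\sqrt{\gamma/2}$. Put

$$g=\frac{e_2+e_4}{\sqrt2},\qquad s=e_3+\frac\alpha{\sqrt\kappa}(e_4-e_2),\qquad x_0=v+\alpha s.$$

Then $g\perp s$ and $s^\top Ks\le1.505$. For a small parameter $\zeta\ge0$, define

$$\hat x=v+\frac\zeta{\sqrt2}\Bigl(e_2+\frac{e_4}\kappa\Bigr),\qquad d=\|x_0\|^2\hat x-(\hat x^\top x_0)x_0,\qquad b=\frac{Kx_0+d}{v^\top d},$$

$$B=K+bb^\top,\qquad A=2K+bb^\top.$$

Since $b^\top v=1$, both matrices are positive definite. We have $Av=Bv$, and $Ax=2Bx$ for $x\perp b$. So the eigenvalues are $1,2,2,2$, and $A-\lambda_1B=K$.

At $\zeta=0$, direct calculation gives

$$b=e_1+\beta e_4,\qquad \beta=\frac{\kappa-1}{\sqrt\kappa\,\|s\|^2}\in(0,\sqrt\kappa).$$

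Then $b^\top x_0\ge1$, so $0<\theta_0-1\le\alpha^2s^\top Ks<\gamma$. The matrix $A$ equals $2I$ on $\operatorname{span}\{e_2,e_3\}$. Its remaining block has diagonal entries $1$ and $2\kappa+\beta^2$, and determinant $2\kappa$.

Hence the condition number of $A$ lies strictly between $2\kappa$ and $5\kappa$, which gives the bounds on $\xi$. These strict inequalities persist for small $\zeta>0$.

*Step II: the first iteration.* The residual $r_0$ is nonzero, lies in $\operatorname{span}\{Kx_0,d\}$, and is orthogonal to $x_0$. Since $d\perp x_0$ and $x_0^\top Kx_0>0$, it is a multiple of $d$. Thus $\mathcal S_0=\operatorname{span}\{x_0,\hat x\}$, and $\theta_1-1\le f(\hat x)-1=O(\zeta^2)$.

We may therefore scale $x_1=\hat x+\vartheta y$, where $y=x_0-\hat x$, and then $x_1\to v$ as $\zeta\to0$. We have $K\hat x=\zeta g$, so $y^\top K\hat x=O(\zeta^2)$. The condition $y^\top r_1=0$ now gives $\vartheta=O(\zeta^2)$. Hence

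$$r_1=\zeta g+O(\zeta^2).$$

For small $\zeta>0$, Lemma 4 applies to every step from $k=1$ until termination, with $H=\operatorname{diag}(1,1,1,\kappa)$.

*Step III: a large angular momentum.* Define

$$\Omega(r,p)=(e_2^\top r)(e_3^\top p)-(e_3^\top r)(e_2^\top p),\qquad \Omega_k=\Omega(r_k,p_k).$$

Choose $w\in\mathcal S_0\cap x_1^\perp$ with $w\to s$ as $\zeta\to0$. By Lemma 1, $\|r_1\|p_1=\psi w-r_1/\|r_1\|$ for some scalar $\psi$. Both $r_1$ and $r_2$ are orthogonal to $w$, so (9) gives

$$\|r_1\|\,|w^\top Hp_1|\le\varepsilon_1\|r_1\|\,\pi_1\|w\|=O(\zeta)(1+|\psi|).$$

It follows that $\psi\to s^\top Kg/s^\top Ks$. Since $\Omega(g,s)=1/\sqrt2$,

$$\Omega_1^2\ \longrightarrow\ \frac{\alpha^2(\kappa-1)^2}{4\kappa\,(s^\top Ks)^2}>\frac{\gamma\kappa}{19}.\tag{26}$$

*Step IV: it stays large.* For all $r$ and $p$,

$$\Omega(r,r)=\Omega(Hp,p)=0,\qquad |\Omega(r,p)|\le\min\{\|r\|\|p\|,\ \|r\|_{H^{-1}}\|p\|_H\}.$$

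By (18), $\varepsilon_kt_k\pi_k^2=O(\sqrt{\delta_k})$. So (9) and (10) give $\Omega(r_{k+1},\bar p_k)=\Omega_k+O(\sqrt{\delta_k})$. As long as $r_{k+1}\neq0$, we have $\Omega_{k+1}=\tau_k\Omega(r_{k+1},\bar p_k)$, and (11) gives

$$|\Omega_{k+1}-\Omega_k|=O(\sqrt{\delta_k})\,(1+|\Omega_k|).$$

The last inequality in (18) implies $\sum_{k\ge1}\sqrt{\delta_k}\le10\kappa\sqrt{\delta_1}=O(\zeta)$. By (26), a sufficiently small $\zeta>0$ therefore ensures $\Omega_k^2\ge\gamma\kappa/20$ at every step $k\ge1$.

On the other hand, (18) gives

$$\Omega_k^2\le\phi_k\|p_k\|_H^2\le2\phi_k/t_k\le3\delta_k/\sigma_k.$$

Thus $\sigma_k\le60\delta_k/(\gamma\kappa)<\delta_k$. The algorithm never terminates, and (25) holds.

Fix such a $\zeta$. Step IV uses only that $\delta_1$ is small and positive and that $\Omega_1^2$ is close to the limit in (26). The first two minimal Ritz values are simple, since they lie below $\lambda_2$. So $\delta_1$ and $\Omega_1$ depend continuously on the initial vector, and (25) holds in a neighborhood of $x_0$. □

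The factor in (25) is at least $1-600\xi/\gamma$, whereas (3) is at most $1-\sqrt\xi$. So (3) fails, even asymptotically, whenever $600\sqrt\xi<\gamma$.

A change of variables turns the example into a standard eigenvalue problem with a preconditioner. Order four is the smallest possible: in dimension three, $\mathcal S_1$ is the whole space unless the algorithm has already stopped. The open set may be small, and the theorem makes no claim about typical initial vectors.

### 4.3. Other Costs on Matrix Manifolds

Lemma 3 is not specific to the Rayleigh quotient. Consider the Riemannian Fletcher–Reeves method [1,15],

$$x_{k+1}=\operatorname{Exp}_{x_k}(\alpha_kd_k),\qquad d_0=-r_0,\qquad d_{k+1}=-r_{k+1}+\frac{\|r_{k+1}\|^2}{\|r_k\|^2}\,\mathcal P_kd_k.\tag{27}$$

Here $r_k=\operatorname{grad}f(x_k)$, the map $\mathcal P_k$ is parallel translation along the step, and $\alpha_k$ is the first positive local minimizer along the geodesic. The classical fast local rates for nonlinear CG rely on periodic restarts [16]. The following bound needs none.

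**Theorem 4.** *Let $f$ be a $C^3$ function on a finite-dimensional Riemannian manifold. Let $x_*$ be a critical point whose Hessian is positive definite with condition number $\kappa$. For each $0<\eta\le1/2$ and all $x_0$ sufficiently close to $x_*$, iteration (27) satisfies*

$$f(x_k)-f(x_*)\le5\,q\Bigl(\frac\kappa{(1-\eta)^2}\Bigr)^{2k}\bigl(f(x_0)-f(x_*)\bigr)\qquad\text{for all }k\ge0.$$

**Proof.** Constants here depend on $f$ and the manifold. Identify tangent spaces near $x_*$ by a smooth orthonormal frame. Scale $f$ so that $H=\operatorname{Hess}f(x_*)$ has spectrum in $[1,\kappa]$, and put $\delta_k=f(x_k)-f(x_*)$.

Take a small ball around $x_*$ on which $f$ is geodesically strongly convex. Take $x_0$ in this ball, with $f(x_0)$ below the minimum of $f$ on its boundary. Since $f$ decreases along each step, the $k$th geodesic segment stays within distance $O(\sqrt{\delta_k})$ of $x_*$.

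Set $p_k=d_k/\|r_k\|^2$, $t_k=\alpha_k\|r_k\|^2$, $\bar p_k=\mathcal P_kp_k$ and $\tau_k=1$. The exact line search gives $\bar p_k\perp r_{k+1}$. Taylor's theorem gives

$$r_{k+1}-r_k-t_kHp_k=O(\sqrt{\delta_k}\,t_k\|p_k\|),\qquad \bar p_k-p_k=O(t_k\|p_k\|^2),$$

and $\phi_k=(2+O(\sqrt{\delta_k}))\delta_k$. So Assumption 1 holds with $\varepsilon_k=O(\sqrt{\delta_k})$.

On $[0,t_k]$, the derivative of $f(\operatorname{Exp}_{x_k}(tp_k))$ increases from $-1$ to $0$. Its second derivative is $(1+O(\sqrt{\delta_k}))\|p_k\|_H^2$. Hence

$$t_k=(2+O(\sqrt{\delta_k}))(\delta_k-\delta_{k+1}),\qquad t_k\ge\frac1{2\kappa\|p_k\|^2}.$$

As in Theorem 1, condition (13) holds for small $\delta_0$. The bound $\phi_k\|p_k\|^2\le2/\eta^2$ gives $t_k\ge\eta^2\phi_k/(4\kappa)$, so $\delta_k\to0$. The result now follows from (14). □

Theorem 4 applies at every nondegenerate local minimizer of the Brockett and independent component analysis costs on the Stiefel manifold, the other two test problems of [2].

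## 5. Conclusions

Knyazev's factor (3) holds for single-vector LOBPCG, without restarts, when the initial vector is sufficiently accurate. It does not hold for every initial vector with $f(x_0)<\lambda_2$. In the counterexample, one nonlinear step creates a large angular momentum, which later steps almost conserve and which keeps the convergence at steepest descent order. For the unpreconditioned standard problem, a square-root bound holds throughout the region $f(x_0)<\lambda_2$, with a constant depending on $\lambda_2-f(x_0)$.

Three questions remain open. A relative initial error of at most $c\,\xi$, for a small absolute $c$, guarantees a square-root rate, and one much larger than $\sqrt\xi$ does not; the exact threshold is unknown. We do not know whether the dependence on $\lambda_2-f(x_0)$ in Theorem 2 is necessary. Finally, the proofs use a single vector and a single stored direction, so they do not cover block LOBPCG or the limited-memory SR1 methods of [2].
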